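# COMPLEXITY REGULARIZATION FOR STRONGLY MIXING OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** For independent observations, Barron (1991) bounded the risk of a function chosen from a countable list by an index of resolvability. We replace independence by strong mixing and determine the price that must then be paid for complexity, for bounded loss, squared error and Hellinger loss. Suppose the mixing coefficients decay polynomially. Then a function of complexity $C$ is learned from $n$ observations at the effective sample size $(n/C)\exp\{-\Theta(C/\log n)\}$. Complexities of order $(\log n)^2$ are therefore within reach, whereas the union bound stops at order $\log n$. If the coefficients decay like $\exp(-k^\gamma)$ with $\gamma<1$, the effective sample size remains $n/C$ until $C$ is of order $n^\gamma$, and then it collapses. Geometric mixing costs exactly one logarithmic factor for squared error. A converse shows that no estimator improves on these bounds.

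## 1. Introduction

A list of candidate functions is given, each with a codelength $C(f)$, and a function is to be estimated from $n$ observations. The main theorem of Barron (1991) bounds the risk by the best tradeoff between approximation error and a penalty. The penalty has order $\sqrt{C(f)/n}$ for bounded loss functions, and order $C(f)/n$ for squared error and likelihood. Nothing is assumed about the structure of the list, but the observations must be independent.

In this paper all three conclusions are proved for strongly mixing observations, again for arbitrary lists, and the resulting penalties are shown to be optimal. For bounded loss and squared error, the approximation error enters with coefficient one. In the likelihood case the model need not be correct. For independent data we recover Barron's rates. We also recover the form of the sharper squared error bounds of Audibert (2007) and Lecué and Rigollet (2014), in expectation.

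The extension of Barron's theorem to strong mixing was begun by Modha and Masry (1996). For coefficients of order $\exp(-ak^\gamma)$ they obtain the squared error penalty $C/n^{\gamma/(1+\gamma)}$; see also Hang and Steinwart (2014). Better penalties follow by combining a union bound with the Bernstein inequalities of Merlevède, Peligrad and Rio (2009, 2011). Kengne and Wade (2026) give recent bounds for networks that are optimal up to logarithms. For polynomial mixing the corresponding tool is the Fuk–Nagaev inequality in Rio (2017). The table compares the squared error penalties given by these inequalities, the best we know of for general lists, with those proved here.

| Mixing rate | From earlier inequalities | This paper |
|---|---|---|
| $e^{-ak}$ | $C(\log n)^2/n$ | $(C/n)\log(n/C)$, for $C\lesssim n/\log n$ |
| $e^{-ak^\gamma}$, $\gamma<1$ | at least $\{C(\log n)^{1/\gamma}+C^{1/\gamma}\}/n$ | $C(\log n)^{1/\gamma}/n$, for $C\lesssim n^\gamma$ |
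| $k^{-a}$ | at least $e^{C/(1+a)}\,n^{-a/(1+a)}$ | $(Ce^{\lambda C/\log n}/n)^{a/(1+a)}$ |

Under the stronger hypothesis of absolute regularity, one coupling with independent blocks serves the whole list (Baraud, Comte and Viennet 2001). Our converse shows that strong mixing is a different problem: uniform consistency fails beyond complexity of order $n^\gamma$ in the second row and $(\log n)^2$ in the third. Chaining arguments for strongly mixing data use the metric structure of a class, which is not assumed here; see Andrews and Pollard (1994) and arXiv:2612.26461.

The main new step replaces the union bound by a count of the functions that are badly estimated. Each time the size of the deviation doubles, this count falls by a power of the mixing coefficient. The proof uses the Hilbert space covariance inequality of Dehling and Philipp (1982). The converse constructs a stationary process for which no faster decrease is possible. It was suggested by the pseudorandom generator of Impagliazzo, Nisan and Wigderson (1994), whose seed also grows by a logarithm at each doubling.

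The remaining ingredients are borrowed. Medians of block means are applied to mixing data by Lerasle and Oliveira (2011) and by Lovas and Tukora (2026). The minimax form of the criterion follows Baraud and Birgé (2018) and Lecué and Lerasle (2020). The use of midpoints follows Audibert (2007), Dai, Rigollet and Zhang (2012) and Mendelson (2019). For exponential rates we adapt the growing gaps of Merlevède, Peligrad and Rio (2009).

EXAMPLE 1.1: PARAMETRIC FAMILIES

Suppose the regression function lies in a bounded family with $p$ parameters, Lipschitz in those parameters. The usual discretization gives a candidate with squared error $O(1/n)$ and complexity $(p/2)\log n+O(1)$. Under mixing at rate $k^{-a}$ the union bound is uninformative unless $p<2a$. Our bound is $O((\log n/n)^{a/(1+a)})$ for every $p$ and every $a>0$, whatever other models are on the list.

EXAMPLE 1.2: ARTIFICIAL NEURAL NETWORKS

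Suppose that clipped networks with $M$ nodes achieve squared error $O(1/M)$ at complexity $O(M\log n)$, as in Barron (1994). Under mixing at rate $\exp(-ak^\gamma)$ with $\gamma>1/2$, our bound is $O(((\log n)^{1+1/\gamma}/n)^{1/2})$. The power of $n$ is the same as for independent data. The penalty of Modha and Masry gives the power $n^{-\gamma/(2+2\gamma)}$.

## 2. Dependence and Loss Functions

Each of the observations $Z_t=(X_t,Y_t)$, $1\le t\le n$, has the distribution of a pair $(X,Y)$, and $n\ge3$. We assume that for all $t$ and all $k\ge1$,

$$|P(G\cap H)-P(G)P(H)|\le\alpha(k),\qquad G\in\sigma(Z_s:s\le t),\quad H\in\sigma(Z_s:s\ge t+k).\tag{1}$$

The bound $\alpha$ is known and has one of the forms

$$\text{(P)}\quad\alpha(k)=Ak^{-a},\qquad\qquad\text{(E)}\quad\alpha(k)=A\exp(-ak^\gamma),$$

where $A,a>0$ and $0<\gamma\le\infty$. By $\gamma=\infty$ we mean $\alpha(k)=1_{\{k\le A\}}$, which includes independence. Put $\alpha(0)=1$. Logarithms are natural. The letter $K$ denotes positive constants that depend only on $A,a,\gamma$ and may change from line to line.

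The accuracy of a single average of $m\ge1$ observations is described by

$$\varepsilon_1(m)=\inf_{q\ge1}\Big\{\alpha(q)+\Big(\frac1m\sum_{k=0}^{q-1}\alpha(k)\Big)^{1/2}\Big\},\qquad \varepsilon_2(m)=\min_{q\ge1}\Big\{\alpha(q)+\frac qm\Big\},\tag{2}$$

with $q$ an integer. Their orders are as follows.

| | (E) | (P), $a>1$ | (P), $a=1$ | (P), $a<1$ |
|---|---|---|---|---|
| $\varepsilon_1(m)$ | $m^{-1/2}$ | $m^{-1/2}$ | $(\log(em)/m)^{1/2}$ | $m^{-a/(1+a)}$ |
| $\varepsilon_2(m)$ | $(\log em)^{1/\gamma}/m$ | $m^{-a/(1+a)}$ | $m^{-1/2}$ | $m^{-a/(1+a)}$ |

Both functions are nonincreasing, and for $1\le t\le m$,

$$1\le\varepsilon_i(1)\le K,\qquad\varepsilon_i(m/t)\le t\,\varepsilon_i(m),\qquad 1/m\le\varepsilon_2(m)\le K\varepsilon_1(m).\tag{3}$$

We consider the three settings of Barron's theorem, with ranges rescaled to length one.

*Bounded loss.* The distortions $d(Y,f(X))$ of all candidates lie in a fixed interval of length one. The loss is $r(f)=Ed(Y,f(X))-d^*$, where $d^*$ is the least possible expected distortion.

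*Squared error.* The response and the candidates take values in $[0,1]$. The loss is $r(f)=\|f-f^*\|^2$, where $f^*(x)=E[Y\mid X=x]$ and the norm is that of $L^2(P_X)$.

*Likelihood.* Each candidate specifies a conditional density $p_f=p(y\mid f(x))$ with respect to a fixed measure. The loss $r(f)$ is the squared Hellinger distance $\frac12\int(\sqrt{dP}-\sqrt{dP_f})^2$. Here $P$ is the distribution of $(X,Y)$, and $P_f$ is the distribution with the same marginal $P_X$ and conditional density $p_f$. This loss is at most the relative entropy that appears in Barron's index. The likelihood ratios need not be bounded.

## 3. Complexity Regularization and the Index of Resolvability

Let $\Gamma$ be a countable list of functions whose complexities satisfy

$$C(f)\ge1,\qquad\sum_{f\in\Gamma}e^{-C(f)}\le1.\tag{4}$$

The list and the complexities may depend on $n$. Under (E), let $\Lambda_n=n^\gamma$ if $\gamma<1$ and $\Lambda_n=n/(\log n)^{1/\gamma}$ if $\gamma\ge1$. For $\lambda>0$, define the *effective sample size* at complexity $C$ by

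$$m_n(C,\lambda)=\begin{cases}\max\{1,\ (n/C)\,e^{-\lambda C/\log n}\}&\text{under (P)},\\ \max\{1,\ n/C\}&\text{under (E), if }\lambda C\le\Lambda_n,\\ 1&\text{under (E), if }\lambda C>\Lambda_n.\end{cases}\tag{5}$$

The indices of resolvability are

$$R_n^{(i)}=\inf_{f\in\Gamma}\big\{r(f)+K\,\varepsilon_i\big(m_n(C(f),\lambda)\big)\big\},\qquad i=1,2.\tag{6}$$

For independent observations, the penalties in (6) have the orders $\sqrt{C(f)/n}$ and $C(f)/n$, truncated at one.

The criterion is built from functions $T(z,f)$ of one observation. They measure the evidence against a proposal $z$ in favor of a candidate $f$. For bounded loss and for likelihood, a proposal is a member of $\Gamma$, and respectively

$$T(z,f)=d(Y,z(X))-d(Y,f(X)),\qquad T(z,f)=\frac{\sqrt{p_f}-\sqrt{p_z}}{\sqrt{p_f}+\sqrt{p_z}},\tag{7}$$

with $0/0=0$. For squared error, a proposal is a pair $z=(f_1,f_2)$ of members of $\Gamma$. It stands for the midpoint $\bar z=(f_1+f_2)/2$, and

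$$T(z,f)=(Y-\bar z)^2-(Y-f)^2+\tfrac1{16}\{(f_1-f)^2+(f_2-f)^2\}.\tag{8}$$

We write $\varepsilon=\varepsilon_1$ for bounded loss and $\varepsilon=\varepsilon_2$ in the other two settings.

Fix constants $0<\kappa\le1/4$ and $\lambda_0\ge1$. A *level* is a number $N\in\{1,2,4,\dots\}$ with $N\le n^\kappa$ under (P), or $N\le\kappa\Lambda_n$ under (E). To each level we attach a list and a penalty,

$$\Gamma_N=\begin{cases}\{f:\lambda_0C(f)\,e^{\lambda_0C(f)/\log n}\le N\}&\text{under (P)},\\ \{f:\lambda_0C(f)\le N\}&\text{under (E)},\end{cases}\qquad\phi_N=K_0\,\varepsilon(n/N),\tag{9}$$

where $K_0=5\cdot10^4$. These lists are nested, and they are finite by (4).

At level $N$ take $N$ blocks of $\ell=\lfloor n/(2N)\rfloor\ge n/(4N)$ consecutive observations, omitting $\ell$ observations between successive blocks. Let $\operatorname{med}_N g$ be a median of the $N$ block averages of a function $g$.

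**Definition:** The *complexity regularization estimator* minimizes

$$\Upsilon(z,N)=\phi_N+\max_{N'}\ \max_{f\in\Gamma_{N'}}\big\{\operatorname{med}_{\max(N,N')}T(z,f)-5\phi_{N'}\big\}\tag{10}$$

over levels $N$ and proposals $z$ formed from $\Gamma_N$. If $\hat z$ is the minimizing proposal, the estimate is $f_n=\hat z$, or the midpoint of $\hat z$ for squared error. If there are no proposals, $f_n$ is any member of $\Gamma$.

For bounded loss, replacing the medians by the full sample average would turn (10) into empirical loss plus a penalty, apart from an additive term that does not depend on $(z,N)$.

## 4. Bounds on the Statistical Risk

**Convergence Theorem for Strongly Mixing Observations:** *Assume (P) or (E). There are constants $\kappa,\lambda_0,\lambda,K$, depending only on $A,a,\gamma$, such that the following holds for every $n\ge3$, every list satisfying (4), and all identically distributed observations satisfying (1). For bounded loss,*

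$$E\,r(f_n)\le R_n^{(1)}.\tag{11}$$

*For squared error,*

$$E\,\|f_n-f^*\|^2\le R_n^{(2)}.\tag{12}$$

*For likelihood, the expected squared Hellinger distance satisfies*

$$E\,r(f_n)\le45\,R_n^{(2)}.\tag{13}$$

**Converse Theorem:** *Assume (P) or (E). There are constants $\lambda,K$, depending only on $A,a,\gamma$, with the following property. Let $n\ge3$ and $C\ge4$. Put $m=m_n(C,1/\lambda)$, except under (E) with $\gamma\ge1$, where $m=\max\{1,n/C\}$.*

*For squared error and for likelihood, there are at most $e^C$ functions $f_\theta$ and strictly stationary processes $P_\theta$ satisfying (1), with losses $r_\theta$, such that $r_\theta(f_\theta)=0$ and every estimator $\hat f$ has*

$$\max_\theta E_\theta\,r_\theta(\hat f)\ge\varepsilon_2(m)/K.\tag{14}$$

*For the zero-one distortion the same statement holds with lower bound $\max\{m^{-1/2},\varepsilon_2(m)\}/K$. This has the order of $\varepsilon_1(m)$, except under (P) with $a=1$.*

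The estimators in the converse are not restricted to the list. Thus the penalties in (6) are optimal up to constant factors, one outside the penalty and one multiplying the complexity.

Under (P), for example, every list of size at most $\exp\{(\log n)^2/K\}$ can be handled with excess risk tending to zero. Some lists of size $\exp\{K(\log n)^2\}$ force a risk bounded away from zero. Under (E) with $\gamma<1$, the minimax squared error passes from order $n^{\gamma-1}(\log n)^{1/\gamma}$ to order one while $C$ moves from $n^\gamma/K$ to $Kn^\gamma$. Both thresholds have the order of $\sum_{2^j\le n}\log(1/\alpha(2^j))$.

Three matters are not settled. We do not find the best constants, including the one in the exponent of (5). For bounded loss with $a=1$, the bounds differ by a factor $\sqrt{\log em}$. For $1\le\gamma<\infty$, they do not match when $C$ is between orders $n/(\log n)^{1/\gamma}$ and $n$.

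## 5. Proof of the Convergence Theorem

We use two covariance inequalities. Let $U$ and $V$ be measurable with respect to $\sigma$-fields whose mixing coefficient is at most $\alpha$. For real variables, Ibragimov (1962) gives

$$|\operatorname{cov}(U,V)|\le4\alpha\,\|U\|_\infty\|V\|_\infty.\tag{15}$$

For vectors taking finitely many values in a Euclidean space of any dimension,

$$|E\langle U,V\rangle-\langle EU,EV\rangle|\le8\alpha\,\max\|U\|\,\max\|V\|.\tag{16}$$

This is the inequality of Dehling and Philipp (1982), up to the constant. To obtain it, apply Grothendieck's inequality, whose constant is less than 2, to the matrix $P(U=u,V=v)-P(U=u)P(V=v)$. Its bilinear form on sign vectors is at most $4\alpha$ by (15).

We first bound the error of one block. Let $|g|\le1$ and $\sigma^2=Eg^2$, and let $\bar g$ be the average over $\ell$ consecutive observations. Cut the block into pieces of length $q$, the last possibly shorter. Let $U_i$ be the sum of $g-Eg$ over piece $i$, and let $U_i'$ be its conditional expectation given pieces $1,\dots,i-2$. By (15),

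$$\sum_iE|U_i'|\le4\ell\alpha(q),\qquad\sum_iEU_i^2\le8\ell v,\qquad v=\sum_{k=0}^{q-1}\min\{\sigma^2,\alpha(k)\}.$$

The variables $U_i-U_i'$ are martingale differences along the odd indices, and also along the even indices. Hence $E|\bar g-Eg|\le4\alpha(q)+4\sqrt{v/\ell}$. Optimizing over $q$ gives

$$E|\bar g-Eg|\le4\min\big\{\varepsilon_1(\ell),\ \varepsilon_2(\ell)+\sigma\sqrt{\varepsilon_2(\ell)}\big\}.\tag{17}$$

Say that a block *fails* for $g$ if its error exceeds eight times the right side of (17). This has probability at most $1/8$. Let $\mathcal G_N$ consist of the functions $T(z,f)/2$ with $z$ and $f$ formed from $\Gamma_N$. They are bounded by one. Call level $N$ *good* if, for every $g\in\mathcal G_N$, fewer than half of the blocks fail. In Section 5.4 we choose $\kappa$ and $\lambda_0$ so that

$$P\{N\text{ is not good}\}\le Ke^{-N/K}+K\varepsilon_2(n)/\log n.\tag{18}$$

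In each setting we specify below a number $s(z,f)\ge0$. It is zero for bounded loss, and in the other settings it satisfies $ET(z,f)^2\le48\,s(z,f)$. Since $32\sqrt{48s\varepsilon}\le s+12288\,\varepsilon$ and $\varepsilon(\ell)\le4\varepsilon(n/N)$, at a good level we have

$$|\operatorname{med}_NT(z,f)-ET(z,f)|\le s(z,f)+\phi_N\tag{19}$$

for all $z$ and $f$ formed from $\Gamma_N$.

Suppose the top level is good. Let $N_0$ be the least level such that it and all higher levels are good. For $f$ in the top list, let $N(f)$ be the least level $N\ge N_0$ with $f\in\Gamma_N$, and put $\phi(f)=\phi_{N(f)}$. Taking $N'=N(f)$ in (10) and using (19) gives

$$ET(\hat z,f)-s(\hat z,f)\le\min\Upsilon+6\phi(f).\tag{20}$$

Here $ET$ is taken over a new observation, with $\hat z$ fixed. In the other direction, $\phi(f')\le\phi_{N'}+\phi_{N_0}$ whenever $f'\in\Gamma_{N'}$. So for $N\ge N_0$ and $z$ formed from $\Gamma_N$, (19) gives

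$$\Upsilon(z,N)\le2\phi_N+4\phi_{N_0}+\max_{f'}\{ET(z,f')+s(z,f')-4\phi(f')\},\tag{21}$$

where $f'$ ranges over the top list. Sections 5.1 to 5.3 deduce from these inequalities that

$$r(f_n)\le c_0\,r(f)+64\,\phi(f),\tag{22}$$

with $c_0=1$ in the first two settings and $c_0=45$ in the third.

Let us check that (18) and (22) imply the theorem. Set $\lambda=2\lambda_0/\kappa$, fix $f\in\Gamma$, and let $m=m_n(C(f),\lambda)$. We must show that $Er(f_n)\le c_0r(f)+K\varepsilon(m)$. Since $r(f_n)\le r(f)+1$, by (3) we may assume that $m>1$ and that $n$ exceeds any given constant.

Then $f\in\Gamma_N$ for some level $N\le2\lambda_0n/m$. Under (E) this holds because $2\lambda_0C(f)\le\kappa\Lambda_n$. Under (P), $m>1$ forces $\lambda C(f)<(\log n)^2$, and so

$$\lambda_0C(f)e^{\lambda_0C(f)/\log n}\le\min\{\lambda_0n/m,\ n^{\kappa/2}(\log n)^2\}\le n^\kappa/2.$$

It follows that $\phi(f)\le K\varepsilon(m)+\phi_{N_0}$.

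If $N_0>1$, the level $N_0/2$ is not good. Also $\phi_N\le K\min\{N\varepsilon(n),1\}$, and there are at most $K\log n$ levels. By (18) and (3),

$$E[\phi_{N_0};\ \text{top level good}]\le K\varepsilon(n)\Big(1+\sum_NNe^{-N/K}\Big)+K\varepsilon_2(n)\le K\varepsilon(n).$$

The top level exceeds a positive power of $n$, so the probability that it is not good is also at most $K\varepsilon(n)$. Since $\varepsilon(n)\le\varepsilon(m)$, the required bound follows.

### 5.1. PROOF OF THE THEOREM: BOUNDED LOSS

Here $s=0$ and $ET(z,f)=r(z)-r(f)$. Let $z$ minimize $r+2\phi$ over the top list. Then $ET(z,f')\le2\phi(f')-2\phi(z)$ for every $f'$, and (21) gives $\Upsilon(z,N(z))\le4\phi_{N_0}$. By (20), $r(f_n)\le r(f)+10\phi(f)$.

### 5.2. PROOF OF THE THEOREM: SQUARED ERROR

For $z=(f_1,f_2)$ put $s(z,f)=(\|f_1-f\|^2+\|f_2-f\|^2)/16$. We have $|T|\le\frac{17}{16}(|f_1-f|+|f_2-f|)$, so $ET^2\le48s$. Moreover,

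$$ET(z,f)=r(\bar z)-r(f)+s(z,f),\qquad r(\bar z)=\tfrac12\{r(f_1)+r(f_2)\}-\tfrac14\|f_1-f_2\|^2.$$

Among pairs from the top list, let $z=(f_1,f_2)$ minimize

$$\Phi(f_1,f_2)=r(f_1)+r(f_2)-\tfrac14\|f_1-f_2\|^2+4\phi(f_1)+4\phi(f_2).$$

For every $f'$ we have $\Phi(f_1,f_2)\le\frac12\Phi(f_1,f')+\frac12\Phi(f',f_2)$, which rearranges to

$$r(\bar z)-r(f')+2s(z,f')\le4\phi(f')-2\phi(f_1)-2\phi(f_2).$$

The left side equals $ET(z,f')+s(z,f')$. With $N=\max\{N(f_1),N(f_2)\}$, inequality (21) therefore gives $\Upsilon(z,N)\le4\phi_{N_0}$. By (20), $r(f_n)\le r(f)+10\phi(f)$.

### 5.3. PROOF OF THE THEOREM: LIKELIHOOD

Baraud and Birgé (2018, Proposition 3) show that, for an arbitrary true distribution, the second function in (7) satisfies

$$ET(z,f)\le4r(z)-\tfrac38r(f),\qquad ET(z,f)^2\le3\sqrt2\,\{r(z)+r(f)\}.$$

Put $s(z,f)=\frac3{16}\{r(z)+r(f)\}$, so that $ET^2\le48s$. Taking $z=f$ and $N=N(f)$ in (21) gives $\min\Upsilon\le\frac{67}{16}r(f)+6\phi(f)$. Since $T$ is antisymmetric, the left side of (20) is at least $\frac3{16}r(f_n)-\frac{67}{16}r(f)$. Hence $r(f_n)\le45r(f)+64\phi(f)$.

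### 5.4. PROOF OF THE THEOREM: THE PROBABILITY OF A GOOD LEVEL

It remains to prove (18). The tool is the following lemma, which holds for any mixing rate.

**Counting Lemma:** *Let $\mathcal G$ be a finite set. Let $B_i=(B_i(g))_{g\in\mathcal G}$, $1\le i\le N$, be random vectors with entries in $\{0,1\}$ and $EB_i(g)\le1/8$. Suppose the sequence $(B_i)$ has mixing coefficients at most $\alpha'(k)$. Let $p$ be the probability that $\sum_iB_i(g)\ge N/2$ for some $g$.*

*(i) Suppose $u\ge1$, $w>0$ and an integer $J\ge1$ satisfy $2^{J+3}u\le N$ and $|\mathcal G|<e^{Jw}$. Then*

$$p\le JN^2e^w\{e^{-u}+10\alpha'(1)\}.$$

*(ii) Suppose $N\alpha'(1)\le1/50$, and that positive integers $k_0,\dots,k_{J-1}$ satisfy*

$$4N\alpha'(k_j)\le\exp(-2^{j+1}),\qquad2^J\Big(2+\sum_{j<J}2^{-j-1}k_j\Big)\le N/4.$$

*Then $p\le|\mathcal G|\exp(-2^J)$.*

We apply the lemma to the indicators of block failure, with $\alpha'(k)=\alpha(k\ell)$. We may assume that $N$ and $n$ exceed any given constant and that $\Gamma_N$ is not empty. Let $c$ be the largest complexity in $\Gamma_N$. By (4), $|\mathcal G_N|\le e^{3c}$.

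Under (P), choose $\kappa\le1/4$ so that $a-\kappa(3+2a)>a/(1+a)$, and choose $\lambda_0>\max\{48,3/a\}/\kappa$. Set

$$u=\min\{N/16,\ a\log n\},\qquad w=\kappa u,\qquad J=\lfloor\log_2(N/(8u))\rfloor\ge1.$$

We claim that $Jw>3c$. This is clear if $w>3c$, which is the case when $u=N/16$ because $N\ge\lambda_0c$. Otherwise $u=a\log n$ and $\lambda_0c\ge\lambda_0\kappa u/3\ge16u$. Then (9) gives $J\ge\log_2(N/(16u))\ge\lambda_0c/\log n$, and so $Jw\ge\kappa a\lambda_0c>3c$.

Part (i) now applies. Since $J\le N$ and $\alpha(\ell)\le A(4N/n)^a$,

$$p\le N^3e^{-(1-\kappa)N/16}+KN^{3+a}n^{-(1-\kappa)a}.$$

As $N\le n^\kappa$, the choice of $\kappa$ makes the last term at most $K\varepsilon_2(n)/\log n$. This proves (18) under (P).

Under (E), we have $\ell\ge n/(4\kappa\Lambda_n)\ge(\log n)^{1/\gamma}/(4\kappa)$. A small $\kappa$ therefore ensures $N\alpha(\ell)\le1/50$. The least integers $k_j$ allowed in part (ii) satisfy

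$$k_j\le1+K\{2^{j/\gamma}+(\log n)^{1/\gamma}\}/\ell.$$

If $2^J\le\Lambda_n$, the sum $\sum_{j<J}2^{j(1/\gamma-1)}$ is at most $Kn^{1-\gamma}$, $K\log n$ or $K$, according as $\gamma<1$, $\gamma=1$ or $\gamma>1$. In each case it is at most $K\ell$. Hence $2+\sum_{j<J}2^{-j-1}k_j\le K_1$, for a constant $K_1$ that does not depend on $\lambda_0$.

Take the largest $J$ with $2^J\le N/(4K_1)$. Part (ii) gives $p\le\exp\{3N/\lambda_0-N/(8K_1)\}$, and (18) follows with $\lambda_0=48K_1$. The theorem is thus proved once the lemma is established.

**Proof of the Counting Lemma:** For an interval $I$ of indices, put $S_I(g)=\sum_{i\in I}(B_i(g)-1/4)$. The event in question is that $S_{[1,N]}(g)\ge N/4$ for some $g$. Define

$$\tau(x)=\max_{g,s}P\Big\{\max_{t\ge s}S_{[s,t]}(g)\ge x\Big\}.$$

First fix $g$. Since $B_i(g)$ is binary,

$$E\big|E[B_i(g)\mid B_1(g),\dots,B_{i-1}(g)]-EB_i(g)\big|\le2\alpha'(1).$$

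Summing over $i$ shows that the law of $(B_i(g))_{i\le N}$ is within total variation distance $2N\alpha'(1)$ of the product of its marginals. Under that product, $\exp S_{[s,t]}(g)$ is a supermartingale in $t$, because $1+(e-1)/8<e^{1/4}$. The maximal inequality yields

$$\tau(x)\le e^{-x}+2N\alpha'(1),\qquad P\Big\{\max_IS_I(g)\ge x\Big\}\le Ne^{-x}+2N\alpha'(1).\tag{23}$$

Next, let $x>0$, let $k\ge1$ be an integer, and suppose $S_{[s,t]}(g)\ge2x+k$. Let $v$ be the first index with $S_{[s,v]}(g)\ge x$. The increments are at most one, so $v+k\le t$ and

$$S_{[s,v]}(g)\ge x,\qquad S_{[v+k,t]}(g)\ge x.\tag{24}$$

For part (i), let $F(x)$ be the number of $g$ with $\max_IS_I(g)\ge x$. Fix $x\ge u$ and $M>0$. For each $v<N$, let $U_v\in\{0,1\}^{\mathcal G}$ indicate the set of $g$ for which $S_I(g)\ge x$ on some interval $I\subset[1,v]$. If that set has more than $M$ members, put $U_v=0$ instead. Define $V_v$ in the same way from intervals in $[v+1,N]$.

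The vector $U_v$ depends only on $B_1,\dots,B_v$, the vector $V_v$ depends only on the later terms, and both have norm at most $\sqrt M$. The coordinates of $EU_v$ sum to at most $M$, and those of $EV_v$ are bounded by (23). By (16),

$$E\langle U_v,V_v\rangle\le M\{Ne^{-u}+2N\alpha'(1)\}+8M\alpha'(1).$$

On the event $F(x)\le M$, none of these vectors has been replaced by zero. On that event, (24) with $k=1$ shows that $F(2x+1)\le\sum_v\langle U_v,V_v\rangle$. Markov's inequality now gives

$$P\{F(x)\le M,\ F(2x+1)>Me^{-w}\}\le N^2e^w\{e^{-u}+10\alpha'(1)\}.\tag{25}$$

The right side depends on neither $M$ nor $|\mathcal G|$.

Apply (25) with $x_j=2^j(u+1)-1$ and $M_j=|\mathcal G|e^{-jw}$, for $0\le j<J$. The inequality $F(x_0)\le M_0$ always holds. Outside the $J$ exceptional events we therefore have $F(x_J)\le M_J<1$, that is, $F(x_J)=0$. Since $x_J\le2^{J+1}u\le N/4$, part (i) follows.

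For part (ii), decompose according to the first passage index $v$ in (24). These events are disjoint, and the event indexed by $v$ depends only on $B_1,\dots,B_v$. Using the mixing bound once for each $v$ gives

$$\tau(2x+k)\le\tau(x)^2+N\alpha'(k).$$

Let $x_0=2$ and $x_{j+1}=2x_j+k_j$. By (23), $\tau(x_0)\le e^{-2}+1/25<e^{-1}/2$. By induction, $\tau(x_j)\le\frac12\exp(-2^j)$. The last hypothesis says that $x_J\le N/4$, and a union bound over $\mathcal G$ completes the proof. ∎

## 6. Proof of the Converse Theorem

We hide one informative coordinate among many uninformative ones. Each of the latter has a small probability of imitating the informative coordinate throughout the sample.

### 6.1. THE PROCESSES

The parameters are numbers $\beta,\pi,\delta_0,\dots,\delta_J\in(0,1]$ and positive integers $q$ and $L$. Put

$$L_j=2^jL,\qquad p_j=e^{-2\pi\beta^2L}\,\delta_0\delta_1\cdots\delta_j,$$

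and require that

$$\sum_{j=0}^JL_jp_j\le1/4,\qquad L_J\ge n+q.\tag{26}$$

For $0\le j\le J$, mark each interval of $L_j$ consecutive integers with probability $p_j$, all independently. A time is *covered* if it belongs to a marked interval. This has a probability $\omega\le1/4$ that is the same for all times.

A *decoy* is a sequence of signs that are independent given the marks, with mean $\beta$ at covered times and mean $-\beta\omega/(1-\omega)$ at other times. It is stationary and has mean zero. We also use an *unmarked* version, in which a decoy is a sequence of independent fair signs and (26) is not needed.

Let $M=\lfloor e^C\rfloor$. Under $P_\theta$, $1\le\theta\le M$, the following objects are independent:

- a sequence $W^{(\theta)}$ of independent signs with mean $\beta$;
- decoys $W^{(i)}$ for $i\ne\theta$, $1\le i\le M$, each with its own marks;
- independent fair signs $\xi_t$;
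- a random set $R$ that contains each integer independently with probability $\pi$.

Let $W_t=(W_t^{(i)})_{i\le M}$. Put $U_t=(\xi_tW_t,\xi_t)$ for $t\in R$, and let $U_t$ be a blank symbol otherwise. The observation $Z_t$ is $U_s$, where $s$ is the last point of $R$ in $(t-q,t]$. If there is no such point, $Z_t=(0,1)$. This process is strictly stationary.

With probability $\eta=1-(1-\pi)^q$, the vector $X$ is uniform on $\{-1,1\}^M$ and $E[Y\mid X]=\beta X_\theta$. Otherwise $X=0$ and $Y=1$. Take $f_\theta(x)=\beta x_\theta$ on the cube and $f_\theta(0)=1$. For likelihood use $p(y\mid f(x))=(1+yf(x))/2$. For squared error map $[-1,1]$ affinely onto $[0,1]$. The zero-one distortion is $1_{\{Y\ne\operatorname{sgn}f(X)\}}$. In each setting $r_\theta(f_\theta)=0$.

**Decoy Lemma:** *The mixing coefficients of $(U_t)$ satisfy*

$$\alpha_U(k)\le2\sum_{j:\,L_j>k}L_j\sqrt{\delta_j}.\tag{27}$$

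The proof is in Section 6.3. In the unmarked version $\alpha_U=0$.

With probability at least $1-(q-k)_+\pi$, the observations from time $k$ onward are unchanged if the points of $R$ up to time $0$ are deleted. Therefore

$$\alpha_Z(k)\le(q-k)_+\pi+\alpha_U(\max\{1,k-q+1\}).\tag{28}$$

### 6.2. THE RISK

Let $P_0$ be the law under which all coordinates are decoys. The sample is determined by fewer than $n+q$ consecutive terms of $(U_t)$. Let $D$ be the relative entropy of $P_\theta$ with respect to $P_0$ on those terms.

In the unmarked version, $D\le(n+q)\pi\beta^2$. In the marked version, $D\le\log(1/p_J)$. Indeed, a single marked interval of length $L_J$ can cover the whole window in coordinate $\theta$, so $P_0\ge p_JP_\theta$ on the window.

For any function $f$ and any $\theta\ne\theta'$,

$$r_\theta(f)+r_{\theta'}(f)\ge\eta\beta/4.\tag{29}$$

For the zero-one distortion this holds because $x_\theta\ne x_{\theta'}$ on half of the cube. For the other losses we use only $\beta=1$. The squared distance between the two targets is then $\eta/2$, and (29) follows from the triangle inequality.

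Suppose $D\le C/4$. By Fano's inequality, any estimate of a uniformly distributed $\theta$ errs with probability at least $1-(C/4+\log2)/\log M\ge1/2$. Applying this to a minimizer of $\theta\mapsto r_\theta(\hat f)$ and using (29), we obtain

$$\max_\theta E_\theta\,r_\theta(\hat f)\ge\eta\beta/16.\tag{30}$$

Given $1\le m\le n$ and a small constant $c\le1/2$, consider two choices of parameters. Both have $\pi\beta^2=c/m$.

(a) Take $\beta=1$ and $\pi=c/m$. Let $q$ be the least positive integer with $\alpha(q)\le q/m$. Then $q\le Km$ and $\varepsilon_2(m)\le2q/m$, so $\eta\beta\ge\varepsilon_2(m)/K$. For $k<q$, minimality of $q$ gives $(q-k)\pi\le c\,\alpha(q-1)\le\alpha(k)/2$.

(b) Take $\pi=q=1$ and $\beta=\sqrt{c/m}$. Then $\eta\beta=\sqrt{c/m}$, and the first term of (28) vanishes. This choice is used only for the zero-one distortion.

These give the lower bounds in the theorem, provided that $D\le C/4$ and (1) holds. There are three cases.

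*The value $m=\max\{1,n/C\}$.* Use unmarked decoys. Condition (1) follows from (28), and $D\le Kcn/m\le C/4$ when $c$ is small. This proves the theorem under (E), unless $\gamma<1$ and $C>\lambda n^\gamma$. It also proves the theorem under (P) when $C\le\lambda\log n$, since $m_n(C,1/\lambda)$ is then within a factor $e$ of this value.

*Case (P) with $C>\lambda\log n$.* Let $m=m_n(C,1/\lambda)$, with $\lambda\ge1$ to be chosen. Put $L=\lceil m\log n\rceil\le n$, and let $J$ be the least integer with $L_J\ge n+q$. Then $L_J\le Kn$.

Take every $\delta_j$ equal to $n^{-K_1}$. By (27), the second term of (28) is at most $Kn^{1-K_1/2}$, and it vanishes for $k\ge Kn$. A large constant $K_1$ therefore ensures both (1) and (26).

Write $y=C/\log n>\lambda$. We have $2\pi\beta^2L\le2\log n$ and $2^J\le Kn/(m\log n)\le Kye^{y/\lambda}$. Hence

$$D\le\{2+K_1(J+1)\}\log n\le K(1+\log y+y/\lambda)\log n,$$

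where $K$ does not depend on $\lambda$. For large $\lambda$ this is at most $C/4$ for all $y>\lambda$.

*Case (E) with $\gamma<1$ and $C>\lambda n^\gamma$.* Now $m=1$. In place of (a) and (b), take $\pi=\beta=q=L=1$, let $J$ be least with $2^J\ge n+1$, and put $\delta_j=\exp(-K_12^{j\gamma})$. For a large constant $K_1$, condition (26) holds, and (27) gives

$$\alpha_Z(k)\le2e^{-K_1k^\gamma/4}\sum_{j\ge0}2^j\exp(-K_12^{j\gamma}/4)\le Ae^{-ak^\gamma}.$$

Also $D\le2+K_1\sum_{j\le J}2^{j\gamma}\le Kn^\gamma\le C/4$ for large $\lambda$. By (30), the risk is at least $1/16$.

### 6.3. PROOF OF THE DECOY LEMMA

Call $(-\infty,0]$ the past and $[k,\infty)$ the future. Condition on $R$, and consider one decoy observed at the times in $R$. Let $F$ and $G$ be functions of its past and its future, each with mean zero and variance one. We first bound $|EFG|$.

Write $p(I)$ for the marking probability of an interval $I$. Call $I$ *crossing* if it meets both the past and the future. There are at most $L_j$ crossing intervals of length $L_j$, and there are none unless $L_j>k$. By (26), the probability $w_0$ that no crossing interval is marked is at least $3/4$.

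For any interval $I$ of one of the lengths $L_j$, let $\mu_I$ be the law of the past when the covered set is the union of $I$ and the marked noncrossing intervals. Define $\nu_I$ likewise for the future, and allow $I=\emptyset$. The law $\mu_I$ depends on $I$ only through its intersection with the past, and similarly for $\nu_I$.

The event that $I$ is marked and no other crossing interval is marked has probability at least $p(I)/2$. Given this event, the past has law $\mu_I$ and the future has law $\nu_I$. Since $EF^2=EG^2=1$,

$$|\mu_IF|,\ |\nu_IG|\le\sqrt{2/p(I)}.\tag{31}$$

In the same way, $\mu_\emptyset F^2\le2$.

For a crossing interval, one of the two bounds in (31) can be improved. Suppose first that $I$ has length $L_j$ with $j\ge1$. Either its left half has the same intersection with the past as $I$, or its right half has the same intersection with the future. Applying (31) to that half on one side, and to $I$ on the other, gives

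$$p(I)\,|\mu_IF\cdot\nu_IG|\le2\sqrt{\delta(I)},\tag{32}$$

where $\delta(I)=p_j/p_{j-1}=\delta_j$.

Suppose next that $I$ has length $L$. Covering an uncovered time changes the mean of its sign from a number in $[-\beta/3,0]$ to $\beta$. The likelihood ratio for this change has second moment at most $1+2\beta^2$. Condition on the noncrossing marks and apply the Cauchy–Schwarz inequality to get

$$|\mu_IF|^2\le(1+2\beta^2)^{|I\cap R|}\,\mu_\emptyset F^2.$$

Thus (32) holds again, now with $\delta(I)=p_0(1+2\beta^2)^{|I\cap R|}$. In both cases $\delta(I)\ge p(I)$.

Given the marks on the crossing intervals, the past and the future are independent. Their laws are $\mu_{I_-}$ and $\nu_{I_+}$, where $I_-$ and $I_+$ are the marked crossing intervals reaching furthest left and furthest right. Ties are broken by a fixed rule, and both intervals are empty if none is marked. Hence $EFG=E[\mu_{I_-}F\cdot\nu_{I_+}G]$.

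Let $\Sigma$ be the sum of $\sqrt{\delta(I)}$ over all crossing intervals. We split the last expectation into three parts.

1. The event $I_-=I_+\ne\emptyset$ contributes at most $2\Sigma$ in absolute value, by (32).
2. A specified pair of distinct intervals $I,I'$ occurs with probability at most $p(I)p(I')$. By (31), all such pairs contribute at most $2\big(\sum_I\sqrt{p(I)}\big)^2\le2\Sigma^2$.
3. Since $EF=0$, the Cauchy–Schwarz inequality gives $|w_0\,\mu_\emptyset F|\le\sqrt{1-w_0}$, and likewise for $G$. The event that no crossing interval is marked therefore contributes at most $(1-w_0)/w_0\le2\Sigma^2$.

The maximal correlation between the past and the future of one decoy is consequently at most $\min\{1,2\Sigma+4\Sigma^2\}\le6\Sigma$.

We now use the theorem of Csáki and Fischer (see Bradley 2005). It states that if the $\sigma$-fields $\mathcal A_i\vee\mathcal B_i$ are independent, then the maximal correlation between $\bigvee_i\mathcal A_i$ and $\bigvee_i\mathcal B_i$ is the supremum of the maximal correlations of the pairs $(\mathcal A_i,\mathcal B_i)$. Given $R$, the bound $6\Sigma$ therefore holds for the whole process $(U_t)$, whatever the number of decoys.

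It follows that a past event and a future event have conditional covariance at most $3\Sigma/2$ in absolute value. Their conditional probabilities given $R$ depend on disjoint parts of $R$, so those conditional probabilities are independent. Thus $\alpha_U(k)\le\frac32E\Sigma$. Finally, for an interval of length $L$,

$$E\delta(I)=p_0(1+2\pi\beta^2)^L\le\delta_0.$$

Jensen's inequality and the count of crossing intervals give (27). The lemma and the Converse Theorem are proved. ∎
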